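# Chaos and Clock Locking near Periodic Orbits of Systems with Impulse Effects under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask what becomes of an exponentially stable periodic orbit of a smooth system with impulse effects, with one transversal impact per period, when its feedback is sampled and held with a small period $h$. Nearby solutions settle within $O(h)$ of the orbit. We show that their motion there is governed by a matrix $M$, independent of $h$, which is computed from the forced Poincaré map and the jump of the control at impact. If $M$ has an eigenvalue outside the unit circle, then for every sufficiently small $h$ the entropy is positive and almost no nearby solution approaches a periodic gait. This happens whenever holding the pre-impact control advances the phase of the orbit to first order. If all eigenvalues lie inside the circle, then for all but a vanishing fraction of small $h$, every nearby solution converges to one of finitely many cycles locked to the clock. Under a generic nonresonance condition, the entropy converges as $h\to0$ to the sum of the logarithms of the moduli of the unstable eigenvalues of $M$. If instead no eigenvalue other than $1$ is a root of unity, the same limit holds in density.

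## I. Introduction

A system with impulse effects (SIE) follows a differential equation until its state meets a switching surface, where the state is reset. Periodic orbits of such systems are the standard model of walking gaits, and their stability is usually certified with a Poincaré map [1], [2]. Veer, Rakesh and Poulakakis [3] extended this method to systems with inputs. They introduced the *forced* Poincaré map and proved that the orbit is locally input-to-state stable (LISS) exactly when the corresponding fixed point of this map is.

One input is present in every digital implementation: the difference between the held control and the feedback it approximates. Away from impacts, this input is of the order of the sampling period $h$. At an impact, however, the state jumps while the actuator keeps its old value until the next sample. The resulting pulse is short but not small, so the supremum-norm estimates of [3] do not cover it. Moreover, its width depends on the impact time, and it changes the next impact time in turn. We ask whether this loop dies out as $h\to0$. *Does a stable gait remain a stable periodic gait when the sampling is fast enough?*

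Without impacts, fast sampling replaces a hyperbolic limit cycle by an invariant closed curve [4], and no chaos appears. For hybrid systems, robustness theorems such as [5], [6] keep solutions near the nominal attractor but do not describe their motion there. It is known that this motion can be complicated. Haller and Stépán [7] found small-amplitude chaos in digital loops with quantization. Closest to our work, Glendinning and Kowalczyk [8], [9] showed that arbitrarily fast sampling of the switching decision can make a stable cycle chaotic in planar Filippov systems and in relay examples. Likewise, fixed-step discretization of a discontinuous system can destroy the invariant curve [10], and can give sensitivities that stay wrong as the step tends to zero [11]. To our knowledge, neither a criterion for general nonlinear SIEs nor the limiting entropy has been obtained.

This paper provides both, in every dimension, for smooth SIEs with an exponentially stable transversal orbit. We add one row and one column to the Jacobian of the Poincaré map to form a matrix $M$. Spectral radius greater than one gives chaos at every sufficiently small sampling period (Theorem 1). Spectral radius less than one gives locking to the clock at most small sampling periods (Theorem 3). Under a nonresonance condition, the entropy converges to an explicit function of the eigenvalues of $M$ (Theorem 2). Thus faster sampling reduces the amplitude of the chaos, but does not reduce its entropy to zero.

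Two ideas in the proofs come from the theory of piecewise affine maps. The first is to bound entropy by an expansion term plus a term that counts branching at discontinuities [12], [13]. The second is to prove periodicity of a piecewise contraction by excluding the parameters at which its attractor meets a discontinuity [14], [15]. The branching term can be positive even for contractions [13], so the main difficulty is to control it for the nonlinear sampled system. This is done in Lemma 3.

## II. Background

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $e=(0,\dots,0,1)^\top\in\mathbb R^n$. For a square matrix $L$ with eigenvalues $\lambda_i$, counted with multiplicity, $\rho(L)$ is the spectral radius and
$$\Lambda(L):=\sum_i\log\max\{1,|\lambda_i|\}.$$
Measure means Lebesgue outer measure. The letter $C$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, are independent of $h$ and of the solution. Subscripts such as $O_m$ indicate further dependence.

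### B. Systems With Impulse Effects

Consider the plant
$$\dot x=F(x,\Gamma)\ \text{ if }x\notin\mathcal S,\qquad x^+=\Delta(x^-)\ \text{ if }x^-\in\mathcal S,\tag{1}$$
where $x\in\mathbb R^n$, $\Gamma$ is the control, and $\mathcal S=\{H=0\}$. Let $\mathcal S^+=\{H>0\}$. Solutions are right continuous.

A feedback $\kappa$ turns (1) into a forced SIE in the sense of [3], with vector field $f(x,u)=F(x,\kappa(x)+u)$. We write $f_0=f(\cdot,0)$ and denote its flow by $\varphi(t,x)$. We assume the following.

**A.1)** The maps $F,\kappa,H,\Delta$ are $C^\infty$, and $DH\ne0$ on $\mathcal S$.

**A.2)** There are $x^*\in\mathcal S$ and $T^*>0$ such that $\bar x(t):=\varphi(t,\Delta(x^*))$ lies in $\mathcal S^+$ for $0\le t<T^*$, with $\bar x(T^*)=x^*$ and $DH(x^*)f_0(x^*)<0$.

The periodic orbit is $\mathcal O=\bar x([0,T^*))$. We identify points of $\mathcal S$ near $x^*$ with smooth coordinates $y\in\mathbb R^{n-1}$ centered at $x^*$.

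### C. The Forced Poincaré Map and the Matrix M

For $x$ near $\Delta(x^*)$, let $\hat T(x)$ be the time at which $\varphi(\cdot,x)$ first meets $\mathcal S$, and let $\hat P(x)$ be the coordinate of the meeting point. Both maps are smooth by A.2. The unforced Poincaré map is $P=\hat P\circ\Delta$, and the time to impact is $T_{\rm I}=\hat T\circ\Delta$. Put $A=DP(0)$ and $c=DT_{\rm I}(0)$.

**A.3)** $\rho(A)<1$.

Assumptions A.1–A.3 hold throughout. By [3], they make $\mathcal O$ exponentially stable and LISS.

If the pre-impact control is kept after the impact, the velocity is wrong by
$$\sigma:=F(\Delta(x^*),\kappa(x^*))-f_0(\Delta(x^*)).$$
Set $b=D\hat P(\Delta(x^*))\sigma$ and $d=D\hat T(\Delta(x^*))\sigma$. Equivalently, apply at the start of a step an input pulse of height $\kappa(x^*)-\kappa(\Delta(x^*))$ and width $r$. Then $b$ and $d$ are the derivatives, at $r=0^+$, of the forced Poincaré map and of its time to impact. Define
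$$M:=\begin{pmatrix}A&b\\-c&1-d\end{pmatrix},\qquad \Lambda:=\Lambda(M),\qquad \gamma:=d+c(I-A)^{-1}b.\tag{2}$$
To first order, the pulse lengthens the current step by $dr$ and the later steps by $cbr,\ cAbr,\dots$ Hence $\gamma r$ is the total delay it causes.

### D. The Sampled System and Pertinent Definitions

The sampled system $\Sigma_h$ is (1) with
$$\Gamma(t)=\kappa(x(jh)),\qquad jh\le t<(j+1)h,\quad j=0,1,\dots$$
A *local solution* is a solution of $\Sigma_h$ with $x(0)\in\mathcal S^+$ and $\operatorname{dist}(x(0),\mathcal O)<\delta$. The phrase "almost every local solution" refers to the measure of $x(0)$.

Let $t_0<t_1<\cdots$ be the impact times, let $y_k$ be the coordinate of $x^-(t_k)$, and let $T_k=t_{k+1}-t_k$. Define
$$r_k=h\lceil t_k/h\rceil-t_k\in[0,h),\qquad N_k=\lceil t_{k+1}/h\rceil-\lceil t_k/h\rceil .$$
Thus $r_k$ is the time for which the old control is held, and $N_k$ is the number of samples in step $k$. They satisfy
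$$T_k=N_kh+r_k-r_{k+1}.\tag{3}$$
We call $z_k=(y_k,r_k)\in\mathbb R^n$ the *impact state*, and the sequence $g_k=(y_k,T_k)$ the *gait*. The following lemma, proved in Appendix A, shows that these objects are well defined.

**Lemma 1.** *There are $C_1\ge1$ and $\lambda_0\in(0,1)$ such that, for all sufficiently small $\delta$ and $h$, every local solution exists for all $t\ge0$, has infinitely many impacts, and satisfies*
$$\|z_k\|+|N_kh-T^*|+h\le\varepsilon_k:=C_1(\lambda_0^k\delta+h).\tag{4}$$
*Moreover, $\operatorname{dist}(x(t),\mathcal O)\le\varepsilon_k$ for $t_k\le t<t_{k+1}$.*

From now on $\delta$ is fixed and sufficiently small, and $h$ is small relative to $\delta$. Proposition 1 below shows that $z_k$ determines $N_k$ and $z_{k+1}$. We call $z_k\mapsto z_{k+1}$ the *step map*.

**Definition 1.** Let $\mathcal W_m(h)$ be the set of words $(N_0,\dots,N_{m-1})$ produced by local solutions. The *entropy* of $\Sigma_h$, per step, is
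$$\mathcal E(h):=\limsup_{m\to\infty}\frac1m\log\#\mathcal W_m(h).$$

**Definition 2.** The period $h$ is *locking* if there are finitely many exponentially stable periodic orbits of the step map such that the impact states of every local solution converge to one of them.

Each such orbit gives a periodic solution of $\Sigma_h$ whose period is a multiple of $h$.

**Definition 3.** The matrix $M$ is *nonresonant* if the numbers $\mu_j:=e^\top M^je$, $j\ge0$, are linearly independent over $\mathbb Q$.

Nonresonance is generic. Indeed, if $d\neq0$ and $(b,d)$ is replaced by $(sb,sd)$, then $\mu_j$ is a polynomial in $s$ of degree exactly $j$. The condition therefore fails for at most countably many $s$.

## III. Main Results

We begin with a proposition that links $\Sigma_h$ to $M$. It says that the step map consists of smooth branches, all with derivative close to $M$.

**Proposition 1.** *There are $\delta_1>0$, $w\in\mathbb R^n$ and smooth maps $\mathcal F_N(z,h)$, $N\in\mathbb N$, defined whenever $h>0$ and*
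$$\varepsilon:=\|z\|+|Nh-T^*|+h<\delta_1,$$
*with the following properties.*

*(i) Uniformly in $N$,*
$$\mathcal F_N(z,h)=Mz+(Nh-T^*)e+hw+O(\varepsilon^2),\tag{5}$$
$$D_z\mathcal F_N=M+O(\varepsilon),\qquad h\,\partial_h\mathcal F_N=T^*e+O(\varepsilon).\tag{6}$$

*(ii) Every local solution satisfies $z_{k+1}=\mathcal F_{N_k}(z_k,h)$. Moreover, $N_k$ is the only $N$ for which $\mathcal F_N(z_k,h)$ is defined and has last coordinate in $[0,h)$.*

*(iii) For each fixed $K$ and all small $h$, every $z=(y,r)$ with $\|z\|\le Kh$ and $0\le r<h$ is the first impact state of a local solution.*

The proof is in Section IV. Our first theorem treats the unstable case.

**Theorem 1.** *Suppose that $\rho(M)>1$. There are $C,c_0>0$ such that the following hold for every sufficiently small $h$.*

*(i) The first impact states that produce a given word of length $m$ have measure at most $C\exp(-m(\Lambda-Ch))$. Consequently $\mathcal E(h)\ge\Lambda-Ch>0$.*

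*(ii) Given any local solution with gait $(g_k)$, the gait $(g'_k)$ of almost every local solution satisfies*
$$\limsup_{k\to\infty}\|g_k-g_k'\|\ge c_0h.$$

*(iii) Almost every local solution satisfies, for all $q\ge1$,*
$$\limsup_{k\to\infty}\|g_{k+q}-g_k\|\ge c_0h.$$

Thus every gait depends sensitively on its initial condition, and no periodic gait attracts a set of local solutions of positive measure. By Lemma 1, the order $h$ in (ii) and (iii) is optimal. The next theorem gives conditions under which the rate $\Lambda$ is exact.

**Theorem 2.** *(i) If $M$ is nonresonant, then $\lim_{h\to0}\mathcal E(h)=\Lambda$.*

*(ii) If no eigenvalue of $M$ other than $1$ is a root of unity, then $\mathcal E(h)\to\Lambda$ in density. More precisely, for every $\eta>0$, the set of $h\in(0,\bar h)$ with $|\mathcal E(h)-\Lambda|>\eta$ has measure $O_\eta(\bar h^2)$ as $\bar h\to0$.*

In the stable case, the gait is typically captured by the clock.

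**Theorem 3.** *Suppose that $\rho(M)<1$. The set of $h\in(0,\bar h)$ that are not locking has measure $O(\bar h^2)$ as $\bar h\to0$. If $M$ is also nonresonant, the Hausdorff dimension of this set tends to zero with $\bar h$, so almost every sufficiently small $h$ is locking.*

The sign of the delay $\gamma$ gives a simple test.

**Corollary 1.** *If $\gamma<0$, then $\rho(M)>1$ and Theorem 1 applies, however small the jump of the control is. If $\gamma>0$, then $\rho(M)<1$ once $(b,d)$ is multiplied by a sufficiently small positive factor.*

**Remark 1.** The function $L(\lambda)=d+c(\lambda I-A)^{-1}b$ is the transfer function of the linearized forced Poincaré map from pulse width to step duration. Taking a Schur complement gives
$$\det(\lambda I-M)=\det(\lambda I-A)\,\big(\lambda-1+L(\lambda)\big).\tag{7}$$
By Jensen's formula and A.3, the limiting entropy in Theorem 2 is therefore a Bode-type integral:
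$$\Lambda=\frac1{2\pi}\int_{|\lambda|=1}\log|\lambda-1+L(\lambda)|\,|d\lambda|.$$

**Remark 2.** The matrix $M$ is similar to the monodromy matrix of $\mathcal O$ computed with the *pre-impact* control on both sides of the impact in the saltation matrix [16]. If $\sigma=0$, its eigenvalues are $1$ and those of $A$. Then $\Lambda=0$ and Theorem 2(ii) applies. Matching the control across the impact thus removes the entropy in the limit, in density.

## IV. Proof of Proposition 1

Let $\psi(t,x,\Gamma)$ be the flow of $\dot x=F(x,\Gamma)$ with $\Gamma$ constant. A sampling interval without impact acts by $G_h(x)=\psi(h,x,\kappa(x))$. Let $\Psi_j(t,x)$ be the $j$-th iterate of $G_{t/j}$, evaluated at $x$. The next lemma is a form of the classical error expansion for one-step methods [17, Sec. II.8]. A proof is included in Appendix B.

**Lemma 2.** *There is a smooth map $\varphi_1$ such that, uniformly on a neighborhood of $(T^*,\Delta(x^*))$ as $j\to\infty$,*
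$$\Psi_j=\varphi+\varphi_1/j+O(j^{-2}),\qquad D\Psi_j=D\varphi+O(j^{-1}),$$
*where $D$ is the derivative in $(t,x)$.*

*Proof of Proposition 1.* We first introduce coordinates near $x^*$. For $p$ near $x^*$, A.2 and the implicit function theorem give a unique small $\tau$ with $\psi(\tau,p,\kappa(p))\in\mathcal S$. Let $y$ be the coordinate of that point, and set $\chi(p)=(y,-\tau)$.

The map $\chi$ is smooth and independent of $h$, and it sends $y\in\mathcal S$ to $(y,0)$. Since $\psi(\tau,p,\kappa(p))=p+\tau f_0(p)+O(\tau^2)$, we have $D\chi(x^*)f_0(x^*)=e$. Hence $\chi$ is a local diffeomorphism. Since $\varphi(t,x)=\varphi(t-\hat T(x),\hat P(x))$, we also have
$$\chi(\varphi(t,x))=(\hat P(x),\,t-\hat T(x))\tag{8}$$
up to terms of second order at $(T^*,\Delta(x^*))$.

For $z=(y,r)$, define
$$R(z,h)=\psi\big(r,\Delta(y),\kappa(\chi^{-1}(z-he))\big),$$
$$\mathcal F_N(z,h)=\chi\big(\Psi_{N-1}((N-1)h,R(z,h))\big)+he.\tag{9}$$
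By Lemma 2, these maps are defined and smooth for $\varepsilon<\delta_1$ if $\delta_1$ is small. We take $\delta$ and $h$ so small that $2\varepsilon_0<\delta_1$.

*Part (i).* We have
$$R(z,0)=\Delta(y)+r\sigma+rf_0(\Delta(x^*))+O(\|z\|^2).$$
Also $D\hat P\,f_0=0$ and $D\hat T\,f_0=-1$. By (8), the linear part of $\chi(\varphi(t,R(z,0)))$ at $(z,t)=(0,T^*)$ is therefore
$$\big(Ay+br,\ t-T^*-cy+(1-d)r\big)=Mz+(t-T^*)e.\tag{10}$$

By Lemma 2, $\mathcal F_N$ differs by $O(h^2)$ from the smooth map
$$(z,t,h,s)\mapsto\chi\big((\varphi+s\varphi_1)(t,R(z,h))\big)+he,$$
evaluated at $t=(N-1)h$ and $s=1/(N-1)=h/T^*+O(\varepsilon^2)$. Taylor's formula at $(0,T^*,0,0)$ and (10) give (5), with $hw$ collecting the remaining linear terms.

Differentiating (9), and using (10) and the second estimate of Lemma 2, gives
$$D_z\mathcal F_N=M+O(\varepsilon),\qquad\partial_h\mathcal F_N=(N-1)(e+O(\varepsilon))+O(1).$$
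This proves (6).

*Part (ii).* Let $p_k$ be the state at the last sampling instant strictly before $t_k$. The impact follows after time $h-r_k$, so $z_k=\chi(p_k)+he$. The state at the next sampling instant is $R(z_k,h)$, and $N_k-1$ further sampling intervals lead to $p_{k+1}$. Hence $z_{k+1}=\mathcal F_{N_k}(z_k,h)$.

Conversely, suppose that the last coordinate of $\mathcal F_N(z_k,h)$ lies in $[0,h)$. Then the point $G_h^{N-1}(R(z_k,h))$ has $\tau\in(0,h]$. So the post-impact arc, continued without resets, meets $\mathcal S$ in the sampling interval that starts at this point. Appendix A shows that this arc meets $\mathcal S$ only once within time $T^*+\delta_1$, if $\delta_1$ is small. Thus $N=N_k$.

*Part (iii).* Take $x(0)=\chi^{-1}(z-he)$. This point is within $O_K(h)$ of $x^*$, lies in $\mathcal S^+$, and reaches $y\in\mathcal S$ at time $h-r\in(0,h]$. ∎

## V. Proofs of Theorems 1, 2 and 3

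### A. Expansion

*Proof of Theorem 1.* Let $E^u$ be the sum of the generalized eigenspaces of $M$ for eigenvalues of modulus greater than one. Let $E^c$ be the complementary invariant subspace, and let $\Pi$ be the projection onto $E^u$ along $E^c$. The determinant of $M|_{E^u}$ has modulus $\exp\Lambda$.

For part (i), use an inner product for which $E^u\perp E^c$ and the least expansion of $M$ on $E^u$ exceeds its norm on $E^c$. Every matrix sufficiently close to $M$ then preserves the cone
$$\mathcal C=\{\xi:\|\xi-\Pi\xi\|\le\|\Pi\xi\|\}.$$

*Part (i).* Fix a word in $\mathcal W_m(h)$. Let $Y$ be the set of $z_0$ for which the recursion $z_{k+1}=\mathcal F_{N_k}(z_k,h)$, with this word, satisfies $\|z_k\|\le\varepsilon_k$ for $0\le k\le m$. This set is compact and contains every first impact state that produces the word.

Let $Y_0$ be the intersection of $Y$ with a translate of $E^u$, and let $Y_k$ be its image after $k$ steps. For two points of $Y_0$, (6) gives
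$$z_{k+1}-z'_{k+1}=M_k(z_k-z_k'),\qquad\|M_k-M\|\le C\varepsilon_k.$$
Since $\delta$ and $h$ are small, all these differences lie in $\mathcal C$. Hence $\Pi$ is injective on $Y_k$, and the step induces a map from $\Pi Y_k$ onto $\Pi Y_{k+1}$. This map has the form $M|_{E^u}\circ U_k$, where
$$\|U_k(\xi)-U_k(\xi')\|\ge(1-C\varepsilon_k)\|\xi-\xi'\|.$$
The inverse of $U_k$ is thus Lipschitz with constant $(1-C\varepsilon_k)^{-1}$, and volumes in $E^u$ satisfy
$$\operatorname{vol}(\Pi Y_{k+1})\ge\exp(\Lambda)(1-C\varepsilon_k)^n\operatorname{vol}(\Pi Y_k).$$
The set $\Pi Y_m$ lies in a fixed ball, and $\sum_{k<m}\varepsilon_k\le C+Cmh$. It follows that
$$\operatorname{vol}(\Pi Y_0)\le C\exp(-m(\Lambda-Ch)).$$
Fubini's theorem gives the same bound for the measure of $Y$. By Proposition 1(iii), the first impact states have positive measure, so $\mathcal E(h)\ge\Lambda-Ch$.

*Parts (ii) and (iii).* By (i), the first impact states that produce a given infinite sequence $(N_k)$ form a null set. Now $z_0=\chi(G_h^j(x(0)))+he$ for some $j$, and these maps are local diffeomorphisms because $DG_h=I+O(h)$. Hence any countable family of sequences $(N_k)$ is produced by only a null set of initial states $x(0)$.

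Suppose that two gaits satisfy $\limsup_k\|g_k-g_k'\|<c_0h$. Write $w=(w_1,w_2)\in\mathbb R^{n-1}\times\mathbb R$. For large $k$, (3)–(5) give
$$y_{k+1}=Ay_k+br_k+hw_1+O(h^2),$$
$$T_k=T^*+cy_k+dr_k-hw_2+O(h^2).$$
We have $(b,d)\ne0$, since otherwise $\rho(M)=1$. Subtracting these equations for the two solutions yields $|r_k-r_k'|\le C(c_0+h)h$. By (3),
$$|N_k-N_k'|\le C(c_0+h)<1$$
if $c_0$ and $h$ are small. Thus $N_k'=N_k$ for all large $k$. Only countably many sequences $(N_k')$ have this property, which proves (ii).

The same computation applies to $g_k'=g_{k+q}$. It shows that a solution violating (iii) has an eventually periodic sequence $(N_k)$. There are only countably many of these. ∎

### B. Counting Words

We now rescale by $h$. Put
$$\alpha=T^*/h,\qquad\zeta_k=z_k/h,\qquad\theta_k=e^\top\zeta_k\in[0,1),\qquad K=2C_1.$$
By (4), there is $k_0=k_0(h)$ such that every local solution satisfies
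$$\|\zeta_k\|\le K,\qquad|N_k-\alpha|\le K\tag{11}$$
for $k\ge k_0$.

Let $\Phi_N(\zeta,\alpha)=h^{-1}\mathcal F_N(h\zeta,h)$. For $\|\zeta\|\le2K$ and $|N-\alpha|\le K$, Proposition 1 gives
$$\Phi_N=M\zeta+(N-\alpha)e+w+O(h),\tag{12}$$
$$D_\zeta\Phi_N=M+O(h),\qquad\partial_\alpha\Phi_N=-e+O(h).\tag{13}$$
The last estimate follows from $T^*\partial_\alpha\Phi_N=\mathcal F_N-hD_z\mathcal F_N\zeta-h\,\partial_h\mathcal F_N$.

A *segment of length $m$* consists of a value $\alpha$ and consecutive scaled impact states of a local solution for that $\alpha$, relabeled $\zeta_0,\dots,\zeta_m$, along which (11) holds. Its *start* is $(\zeta_0,\alpha)$, its *end* is $(\zeta_m,\alpha)$, and its word is $(N_0,\dots,N_{m-1})$.

Let $J$ be a large integer and let $I_J=[J,J+1)$. A *cell* is a subset of $\mathbb R^n\times I_J$ of diameter at most $1/J$. For $\alpha\in I_J$, write $a=\alpha-J$ and $\nu_k=N_k-J$, so that $|\nu_k|\le K+1$. Iterating (12) gives, for $k\le m$,
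$$\theta_k=e^\top M^k\zeta_0+\sum_{j<k}e^\top M^{k-1-j}\big((\nu_j-a)e+w\big)+O_m(1/J).\tag{14}$$

Let $\operatorname{sz}(m)$ be the largest size of a subset of $\{1,\dots,m\}$ that contains no arithmetic progression of $n+1$ distinct terms. Szemerédi's theorem [18] states that $\operatorname{sz}(m)/m\to0$.

**Lemma 3.** *Fix $m\ge1$. The following hold for all large $J$.*

*(i) If $M$ is nonresonant, the segments of length $m$ starting in one cell have at most $m+1$ words.*

*(ii) Suppose that no eigenvalue of $M$ other than $1$ is a root of unity. Then there is a set $\mathcal A_J\subset I_J$, whose complement in $I_J$ has measure $O_m(1/J)$, such that the segments of length $m$ starting in one cell contained in $\mathbb R^n\times\mathcal A_J$ have at most $2^{\operatorname{sz}(m)}$ words.*

*Proof.* Arrange the words of the segments starting in the cell as a tree of prefixes. Call a prefix of length $k-1$ a *fork at level $k$* if it has two different continuations $\nu_{k-1}\ne\nu'_{k-1}$. For segments realizing them, (14) gives
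$$\theta_k-\theta_k'=\nu_{k-1}-\nu_{k-1}'+O_m(1/J).$$
Both $\theta_k$ and $\theta_k'$ lie in $[0,1)$. So any two continuations differ by one, and a fork has exactly two of them. Moreover, every segment through the fork satisfies
$$\operatorname{dist}(\theta_k,\{0,1\})=O_m(1/J),\tag{15}$$
as one sees by comparing it with a segment that takes the other continuation.

*Part (i).* Suppose that there are two different forks at level $k$, and take a segment through each. By (14) and (15), the number
$$\sum_{j\le k-2}\mu_{k-1-j}(\nu_j-\nu_j')$$
is within $O_m(1/J)$ of an integer. It is a nontrivial integer combination of $\mu_1,\dots,\mu_{m-1}$ with coefficients bounded by $2K+2$. There are finitely many such combinations. None is an integer, because $\mu_0=1$ and $M$ is nonresonant. This is a contradiction for large $J$. Hence each level has at most one fork, and the tree has at most $m+1$ leaves.

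*Part (ii).* Suppose that one segment passes through forks at levels $k,k+q,\dots,k+nq$, with $q\ge1$. Write
$$\det(\lambda I-M^q)=\sum_{i=0}^n\beta_i\lambda^i,$$
and evaluate $\sum_i\beta_i\theta_{k+iq}$ by (14). The terms containing $\zeta_0$ cancel by the Cayley–Hamilton theorem. The coefficient of $-a$ is
$$Q=\sum_{i=0}^n\beta_i\sum_{j<k+iq}\mu_j.$$
We claim that
$$Q=\det(I+M+\dots+M^{q-1})\det(I-A).\tag{16}$$
If $I-M$ is invertible, summing the geometric series and using Cayley–Hamilton again gives $Q=\det(I-M^q)\,e^\top(I-M)^{-1}e$. Cramer's rule gives
$$e^\top(I-M)^{-1}e=\frac{\det(I-A)}{\det(I-M)},\tag{17}$$
and (16) follows. Both sides of (16) are polynomials in the entries of $M$, so the identity holds for every $M$. By A.3 and the hypothesis on the eigenvalues, $Q\ne0$.

Now use (15) to replace each $\theta_{k+iq}$ by $0$ or $1$. We find that $Qa$ is within $O_m(1/J)$ of a number determined by $k$, $q$, these choices of $0$ or $1$, and the bounded integers $\nu_j$. Thus $a$ lies within $O_m(1/J)$ of a finite set that does not depend on $J$ or on the cell.

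Remove the corresponding values of $\alpha$ from $I_J$, and call the remainder $\mathcal A_J$. For a cell in $\mathbb R^n\times\mathcal A_J$, the fork levels along any path contain no progression of $n+1$ terms. Each path therefore has at most $\operatorname{sz}(m)$ forks, and the tree has at most $2^{\operatorname{sz}(m)}$ leaves. ∎

The next lemma passes from a fixed length to all lengths. It counts words for many values of $\alpha$ at once, as Theorem 3 will require.

**Lemma 4.** *Let $\eta>0$, and assume either hypothesis of Lemma 3. For all large $J$ there is a set $\mathcal A_J\subset I_J$, whose complement in $I_J$ has measure $O_\eta(1/J)$, such that for every $l$ the segments of length $l$ with $\alpha\in\mathcal A_J$ have altogether at most*
$$C_{\eta,J}\exp(l(\Lambda+\eta))$$
*words. If $M$ is nonresonant, one can take $\mathcal A_J=I_J$.*

*Proof.* Let
$$\hat M=\begin{pmatrix}M&-e\\0&1\end{pmatrix},$$
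so that $\Lambda(\hat M)=\Lambda$. Consider two segments of length $m$ that have the same word and start in the same cell. By (13) and the mean value formula, the difference of their ends equals $\hat M^m$ times the difference of their starts, up to $O_m(1/J^2)$.

For large $J$, the ends belonging to one word and one cell therefore lie within $1/J$ of a translate of the image under $\hat M^m$ of a ball of radius $1/J$. They can be covered by at most
$$V_m=C\prod_i\max\{1,s_i\}$$
cells. Here $s_i$ are the singular values of $\hat M^m$, and $C$ depends only on $n$. The product equals $\max_{0\le j\le n+1}\|(\wedge^j\hat M)^m\|$, so Gelfand's formula gives $m^{-1}\log V_m\to\Lambda$.

Let $B_m$ be the bound $m+1$ or $2^{\operatorname{sz}(m)}$ from Lemma 3. In both cases $m^{-1}\log B_m\to0$. Fix $m$ with $B_mV_m\le\exp(m(\Lambda+\eta))$. Take $\mathcal A_J=I_J$ in the first case, and the set from Lemma 3(ii) in the second. Since $\alpha$ is constant along segments, all cells may be intersected with $\mathbb R^n\times\mathcal A_J$.

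By induction on $i$, the segments of length $im$ starting in one such cell have at most $(B_mV_m)^i$ words. Finitely many cells cover all starts. A final block of fewer than $m$ symbols contributes a bounded factor. ∎

*Proof of Theorem 2.* The bound $\mathcal E(h)\ge\Lambda-Ch$ is Theorem 1(i) if $\rho(M)>1$. Otherwise it is trivial, since $\Lambda=0$.

For the upper bound, fix $\eta$ and let $\alpha\in\mathcal A_J$. The first $k_0$ symbols of a word have finitely many possibilities, and the remaining symbols form the word of a segment. Lemma 4 gives $\mathcal E(h)\le\Lambda+\eta$. This proves (i).

For (ii), the map $h=T^*/\alpha$ sends $I_J\setminus\mathcal A_J$ to a set of measure $O_\eta(J^{-3})$. Summing over $J\ge T^*/\bar h-1$ gives $O_\eta(\bar h^2)$. ∎

### C. Contraction

*Proof of Theorem 3.* Choose a norm $\|\cdot\|_*$ and a number $\lambda$ with $\|M\|_*<\lambda<1$. By (13), for small $h$ each branch $\Phi_N(\cdot,\alpha)$ with $|N-\alpha|\le K$ contracts this norm by the factor $\lambda$ on $\{\|\zeta\|\le2K\}$.

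Call $\alpha$ *critical* if, for every $l\ge1$, it has a segment of length $l$ with
$$\operatorname{dist}(\theta_l,\{0,1\})\le\lambda^l.\tag{18}$$

*Step 1: Noncritical values are locking.* Suppose that no segment of some length $l$ satisfies (18). Then every local solution has $\lambda^l<\theta_k<1-\lambda^l$ for $k\ge k_1:=k_0+l$. Choose $\varrho>0$ so that $\|\xi\|_*\le\varrho$ implies $\|\xi\|\le\lambda^l/2$.

Fix a local solution. For $k\ge k_1$, let $\mathcal B_k$ be the closed $\|\cdot\|_*$-ball of radius $\varrho$ about $\zeta_k$. By Proposition 1(iii), each $\zeta\in\mathcal B_k$ is a scaled impact state of a local solution. The point $\Phi_{N_k}(\zeta,\alpha)$ is within $\lambda\varrho$ of $\zeta_{k+1}$, so its last coordinate lies in $(0,1)$. By Proposition 1(ii), the scaled step map equals $\Phi_{N_k}$ on all of $\mathcal B_k$. It therefore contracts $\mathcal B_k$ into $\mathcal B_{k+1}$.

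Since the $\zeta_k$ are bounded, there are $k'>k\ge k_1$ with $\|\zeta_{k'}-\zeta_k\|_*<(1-\lambda)\varrho$. The $(k'-k)$-th iterate of the step map then contracts $\mathcal B_k$ into its own interior. Its fixed point lies on an exponentially stable periodic orbit that attracts the given solution.

Two local solutions whose states $\zeta_{k_1}$ are within $\varrho$ of each other converge to the same orbit. These states range over a bounded set, so finitely many orbits suffice.

*Step 2: Critical values are rare.* Suppose that $\alpha,\alpha'\in I_J$ have segments of length $l$ with the same word. Suppose also that $\theta_l$ and $\theta_l'$ are within $\lambda^l$ of the same point of $\{0,1\}$. Set
$$v=(I-M)^{-1}e,\qquad\xi_k=\zeta_k-\zeta_k'+(\alpha-\alpha')v.$$
By (13) and $v=Mv+e$,
$$\|\xi_{k+1}\|_*\le\lambda\|\xi_k\|_*+C|\alpha-\alpha'|/J.$$
Hence $\|\xi_l\|\le C\lambda^l+C|\alpha-\alpha'|/J$. Taking last coordinates gives
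$$|e^\top v|\,|\alpha-\alpha'|\le C\lambda^l+C|\alpha-\alpha'|/J.$$
By (17), $e^\top v\ne0$. For large $J$ we conclude that $|\alpha-\alpha'|\le C\lambda^l$.

Since $\rho(M)<1$, no eigenvalue of $M$ is a root of unity, and Lemma 4 applies with $\Lambda=0$. For every $l$, the critical values in $\mathcal A_J$ are thus covered by at most $2C_{\eta,J}\exp(l\eta)$ sets of diameter at most $C\lambda^l$. Their Hausdorff dimension is at most $\eta/\log(1/\lambda)$.

Fixing $\eta<\log(1/\lambda)$ makes them a null set. The excluded sets $I_J\setminus\mathcal A_J$ contribute $O(\bar h^2)$ in the variable $h$, as before. If $M$ is nonresonant, nothing is excluded, and $\eta$ can be taken arbitrarily small by making $J$ large. ∎

*Proof of Corollary 1.* By (7), $\det(I-M)=\gamma\det(I-A)$, and $\det(I-A)>0$ by A.3. If $\gamma<0$, the characteristic polynomial of $M$ is negative at $1$, so it has a real root greater than $1$.

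Now let $\gamma>0$, and multiply $(b,d)$ by $s$. At $s=0$, the eigenvalue $1$ is simple and all others lie inside the unit circle. For small $s>0$, the others remain inside and the eigenvalue near $1$ is real. It is less than $1$ because $\det(I-M)>0$. ∎

## VI. Example: A Walker With Gravity Compensation

Consider the stance dynamics
$$\dot x_1=x_2,\qquad\dot x_2=\omega x_1+\Gamma,$$
with $H(x)=3/4-x_1$ and $\Delta(x)=(-x_1,x_2/2)$. For $\omega>0$ this is a linear inverted pendulum that loses half its speed at each step. A negative $\omega$ models a spring that is stronger than gravity.

The feedback $\kappa(x)=1-\omega x_1$ gives $f(x,u)=(x_2,1+u)$. The forced system, its forced Poincaré map and all its LISS estimates are therefore independent of $\omega$.

The orbit has $x^*=(3/4,2)$ and $T^*=1$. With the coordinate $y=x_2-2$ on $\mathcal S$,
$$\hat P(x)=\sqrt{x_2^2+3/2-2x_1}-2,\qquad\hat T(x)=\hat P(x)+2-x_2.$$
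Thus $A=1/4$, $c=-1/4$ and $\sigma=(0,-3\omega/2)$. This gives
$$M=\begin{pmatrix}1/4&-3\omega/4\\1/4&1-3\omega/4\end{pmatrix},\qquad\gamma=\omega.$$
The determinant of $M$ is $1/4$ and its trace is $(5-3\omega)/4$.

For $0<\omega<10/3$ we have $\rho(M)<1$, and the gait locks to the clock for all but a vanishing fraction of small sampling periods. For $\omega<0$ or $\omega>10/3$ we have $\rho(M)>1$, and the gait is chaotic for every sufficiently small sampling period.

At $\omega=9/2$ the eigenvalues are $-2$ and $-1/8$. The entropy is then at least $\log2-Ch$ and tends to $\log 2$ in density. The sampled walker generates about one bit per step, although its unsampled Poincaré map has multiplier $1/4$. For transcendental $\omega$ the matrix $M$ is nonresonant, and the entropy converges with no exceptional periods.

## VII. Conclusion

Exponential stability and LISS of a hybrid periodic orbit do not ensure a stable periodic gait under fast sampling. The test that decides this, apart from the borderline case $\rho(M)=1$ and the exceptional periods in Theorem 3, is the stability of $M$. It requires one additional pulse response of the forced Poincaré map. When chaos occurs, its amplitude is of order $h$, while its entropy stays bounded away from zero.

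We have not classified the solutions when $\rho(M)=1$, and we have not treated external disturbances acting together with the sampling. We also do not know whether the exceptional periods in Theorem 2(ii) can be removed without nonresonance.

## Appendix A

*Proof of Lemma 1.* Choose $\tau_0\in(0,T^*/2)$ so that $\bar x$ extends to $[0,T^*+\tau_0]$ and $DH\,f_0<0$ along it for $|t-T^*|\le\tau_0$.

Consider arcs of the sampled differential equation, with resets ignored, of two kinds. The first kind starts at a sampling instant from a point $x\in\mathcal S^+$ near $\bar x(s)$, where $s\in[0,T^*]$. The second kind starts at any instant from a point $x$ near $\bar x(0)$, and holds a control near $\kappa(x^*)$ until the first sample. For this kind set $s=0$. Measure time $t$ from the start of the arc, and stop when $s+t=T^*+\tau_0$.

While an arc stays in a fixed compact neighborhood of $\bar x$, its velocity is bounded. The velocity equals $f_0+O(h)$, except on an initial interval of length less than $h$ for the second kind. By Gronwall's inequality, the arc stays within $Ch$ of $\varphi(t,x)$, and so does not leave that neighborhood.

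Consequently, for small $h$ and $\|x-\bar x(s)\|$, the function $H$ is positive along the arc while $s+t\le T^*-\tau_0$. It decreases at a rate bounded away from zero while $|s+t-T^*|\le\tau_0$, and it is negative at the end. The arc therefore meets $\mathcal S$ exactly once. The time and place of this meeting differ by $O(h)$ from those of $\varphi(\cdot,x)$.

Arcs of the first kind give $\|y_0\|\le C(\delta+h)$. Arcs of the second kind give
$$y_{k+1}=P(y_k)+O(h),\qquad T_k=T_{\rm I}(y_k)+O(h)$$
as long as $y_k$ is small. By A.3, $P$ is a contraction near $0$ in a suitable norm. Induction yields
$$\|y_k\|+|T_k-T^*|\le C(\lambda_0^k\delta+h).$$
This proves global existence and, with (3), the bound (4).

During step $k$, the solution is within $C(\|y_k\|+h)$ of $\bar x(t-t_k)$. That point is within $C|T_k-T^*|$ of $\mathcal O$, which gives the last assertion after enlarging $C_1$. ∎

## Appendix B

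*Proof of Lemma 2.* Put $X=(t,x)$, $s=1/j$ and $V(X)=(0,tf_0(x))$. The map $X\mapsto(t,G_{st}(x))$ has the form
$$X\mapsto X+sV(X)+s^2W(X,s),\tag{19}$$
with $W$ smooth. Its $j$-th iterate is $(t,\Psi_j(t,x))$, and the time-one flow of $V$ is $(t,\varphi(t,x))$.

The tangent map of (19) differs by $O(s^2)$ from the time-$s$ flow of the variational equation of $V$, uniformly on compact sets. After $j$ steps, the discrete Gronwall inequality gives an error $O(s)$. This is the second estimate.

For the first, let $\tilde V=W(\cdot,0)-\tfrac12DV\,V$. The map (19) differs by $O(s^3)$ from the time-$s$ flow of $V+s\tilde V$. Its $j$-th iterate therefore differs by $O(s^2)$ from the time-one flow of that field. This flow is smooth in $(X,s)$, and its Taylor expansion in $s$ gives the first estimate. ∎

## References

[1] J. W. Grizzle, G. Abba, and F. Plestan, "Asymptotically stable walking for biped robots: Analysis via systems with impulse effects," *IEEE Trans. Autom. Control*, vol. 46, 2001.

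[2] B. Morris and J. W. Grizzle, "A restricted Poincaré map for determining exponentially stable periodic orbits in systems with impulse effects: Application to bipedal robots," in *Proc. IEEE Conf. Decision and Control*, 2005.

[3] S. Veer, Rakesh, and I. Poulakakis, "Input-to-state stability of periodic orbits of systems with impulse effects via Poincaré analysis," *IEEE Trans. Autom. Control*, vol. 64, 2019; arXiv:1712.03291.

[4] W.-J. Beyn, "On invariant closed curves for one-step methods," *Numer. Math.*, vol. 51, 1987.

[5] R. G. Sanfelice and A. R. Teel, "Lyapunov analysis of sample-and-hold hybrid feedbacks," in *Proc. IEEE Conf. Decision and Control*, 2006.

[6] X. Lou, Y. Li, and R. G. Sanfelice, "Notions, stability, existence, and robustness of limit cycles in hybrid dynamical systems," arXiv:2208.02785.

[7] G. Haller and G. Stépán, "Micro-chaos in digital control," *J. Nonlinear Sci.*, vol. 6, 1996.

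[8] P. Glendinning and P. Kowalczyk, "Micro-chaotic dynamics due to digital sampling in hybrid systems of Filippov type," *Physica D*, vol. 239, 2010; see also arXiv:0901.3069.

[9] P. Kowalczyk and P. Glendinning, "Micro-chaos in relay feedback systems with bang-bang control and digital sampling," in *Proc. IFAC World Congress*, 2011.

[10] L. Dieci, T. Eirola, and C. Elia, "Periodic orbits of planar discontinuous system under discretization," *Discrete Contin. Dyn. Syst. Ser. B*, vol. 23, 2018.

[11] D. E. Stewart and M. Anitescu, "Optimal control of systems with discontinuous differential equations," *Numer. Math.*, vol. 114, 2010.

[12] J. Buzzi, "Intrinsic ergodicity of affine maps in $[0,1]^d$," *Monatsh. Math.*, vol. 124, 1997.

[13] B. Kruglikov and M. Rypdal, "Entropy via multiplicity" and "A piece-wise affine contracting map with positive entropy," *Discrete Contin. Dyn. Syst.*, vol. 16, 2006.

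[14] H. Bruin and J. H. B. Deane, "Piecewise contractions are asymptotically periodic," *Proc. Amer. Math. Soc.*, vol. 137, 2009.

[15] A. Nogueira, B. Pires, and R. A. Rosales, "Topological dynamics of piecewise $\lambda$-affine maps," *Ergodic Theory Dynam. Systems*, vol. 38, 2018.

[16] N. J. Kong, J. J. Payne, J. Zhu, and A. M. Johnson, "Saltation matrices: The essential tool for linearizing hybrid dynamical systems," *Proc. IEEE*, vol. 112, 2024.

[17] E. Hairer, S. P. Nørsett, and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed. Springer, 1993.

[18] E. Szemerédi, "On sets of integers containing no $k$ elements in arithmetic progression," *Acta Arith.*, vol. 27, 1975.
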